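\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\operatorname{Poisson}}

\begin{document}

\title{Queue-Size Scaling for General Switched Networks\\ from a Static Sampling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-hop switched networks with an arbitrary down-closed family of schedules and independent Poisson or Bernoulli arrivals of known rates $(1-\eps)\mu$, where $0<\eps\le1/2$.
Suppose that from a Poisson sample of jobs with mean $W\mu$ one can select $T$ disjoint schedules that together serve $T\mu$ on average. The rest of the sample may be thrown away.
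We show that some policy then has mean delay $O(W^2/(T\eps))$ at every queue, with an absolute constant.
For Poisson arrivals a converse holds, up to a small change in the rates and a factor depending only on $\eps$.
We deduce that if $\mu$ is the mean of a random schedule that contains each set $S$ of queues with probability at most $\prod_{i\in S}G\mu_i$, then mean delay $O(G^2\log^6(2/\eps)/\eps)$ is achievable. In the worst case this is optimal up to the logarithmic factor.
The hypothesis is the spread condition from the theory of thresholds, and it can often be checked by counting.
For the $n\times n$ input-queued switch under uniform traffic it gives expected total queue size $O(n\log^6(2/\eps)/\eps)$.
Our policy is a multi-level batching policy in which the jobs left over at each level are completed to an exactly Poisson sample. It is centralized and randomized, and we do not bound its running time.
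\end{abstract}

\tableofcontents

\section{Introduction}

A switched network has $N$ queues and a family of schedules, each of which is a set of queues that may be served in the same time slot. The schedules are matchings in an input-queued switch and independent sets in a wireless network. Stability in this model is governed by the convex hull of the schedules~\cite{TE}. Delay is harder to understand. If a network with many queues is to have small delay, most of its queues must be empty, and the scheduler must still find a nearly full schedule among the few jobs present.

Write $1-\eps$ for the load. For the $n\times n$ input-queued switch, Shah, Tsitsiklis and Zhong~\cite{STZ11} raised the conjecture that an expected total queue size of order $n/\eps$ is achievable, possibly up to logarithmic factors. Under uniform traffic this means that the mean delay is about $1/\eps$, as in a single queue. The conjectured order is known in heavy traffic~\cite{SWZ,MS}. In large switches, progress has come from batching policies~\cite{NMC,STZ16,XZ,WS}. Most recently, Ameen and Wang~\cite{AW} used $k$ nested levels of batches to obtain $O(n\log(n/\eps)\,\eps^{-2^k/(2^k-1)})$ under uniform traffic, for each fixed $k\ge 2$.

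Ameen and Wang suggest that their recursive design could be of use under other combinatorial constraints. Their proof depends on bipartite matchings in two places: a cut criterion shows that the leftover jobs contain full schedules, and K\H onig's theorem clears the last level. A general network has neither tool. The general policy of Shah, Walton and Zhong~\cite{SWZ} does not fill the gap. Its bound grows with the number $J$ of inequalities that describe the capacity region, and it has an additive term of order $KN$, where $K$ is the size of a largest schedule. Some of the known bounds are listed below.

\begin{center}
\begin{tabular}{lll}
\toprule
Network & Expected total queue size & Source\\
\midrule
General & $O(N/\eps)$ & independent random schedules\\
General & $O(J/\eps+KN)$ & \cite{SWZ}\\
Switch & $O(n\log n/\eps^2)$ & \cite{NMC}\\
Switch, uniform traffic & $O(n\log(n/\eps)/\eps^{4/3})$ & \cite{XZ}\\
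Switch, uniform traffic & $O_\delta(n\log(n/\eps)/\eps^{1+\delta})$, any $\delta>0$ & \cite{AW}\\
\bottomrule
\end{tabular}
\end{center}

This paper asks which property of a family of schedules makes a delay of about $1/\eps$ possible, however large the network is.

\subsection{Our result}

We show that it suffices to be able to find \emph{one} good schedule in a \emph{fresh} random sample of jobs. Let the arrivals be independent Poisson or Bernoulli with known rates $(1-\eps)\mu$, where $\eps\le1/2$. Suppose that a Poisson sample with mean $W\mu$ contains a schedule whose mean is $\mu$. Then some policy has mean delay
\[
O(W^2/\eps)
\]
at every queue. The constant does not depend on the network or on the rates. If the sample contains $T$ disjoint such schedules, the bound becomes $O(W^2/(T\eps))$ (Theorem~\ref{thm:main}). The hypothesis says nothing about the unselected jobs, which may be almost the whole sample.

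Whether a random set contains a member of a given family is the subject of the theory of thresholds~\cite{Tal,FKNP,PP1}. With its methods we replace the sampling hypothesis by a counting one (Theorem~\ref{thm:spread}). If a random schedule with mean $\mu$ contains each set $S$ of queues with probability at most $\prod_{i\in S}G\mu_i$, then mean delay
\[
O\bigl(G^2\log^6(2/\eps)/\eps\bigr)
\]
is achievable. For the switch under uniform traffic one can take $G=e$. This gives the conjectured scaling up to a logarithmic factor that does not involve $n$, and it removes the factor $\eps^{-\delta}$ from~\cite{AW}. A constant $G$ also works for three-dimensional matchings and Hamilton cycles under uniform traffic, and for all matroids under arbitrary rates.

Neither $G^2$ nor $1/\eps$ can be replaced by a smaller power in general (Proposition~\ref{prop:tight}). For Poisson arrivals there is also an elementary converse for each individual network. It follows that a family of networks has size-independent delay at every load if and only if it has spread schedules at every load (Corollary~\ref{cor:iff}).

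The results have three limitations. For an individual network, the upper and lower bounds differ by a factor of order $\eps^{-2}$ and use slightly different rates. We do not verify the hypothesis for the switch under arbitrary traffic. Finally, we make no claim about running time; for general networks there are complexity-theoretic obstacles to low-delay scheduling~\cite{STT}.

\subsection{Policy design}

\paragraph{Our policy.}
As in~\cite{AW}, jobs pass through a sequence of levels. A level takes a batch, serves part of it, and hands the remainder to the next level. Our batches do not grow from level to level. Every level solves the same static problem, and higher levels simply run less often.

\paragraph{Technical challenge.}
The remainder of a batch is biased, since its best schedules have been removed. Ameen and Wang counter this by reserving some fresh arrivals for the higher levels, which is enough for their cut criterion. With no structure to rely on, we need the input of each level to be exactly Poisson.

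We obtain this by selecting a servable set of maximum weight. Deleting an unselected job does not change such a selection. Given the selected set, the remainder is therefore a Poisson process conditioned on a decreasing event, and it can be completed to a Poisson process by adding points at a suitable random intensity. This completion is the random superposition of M\o ller and Berthelsen~\cite{MB}, who developed it for model checking in spatial statistics. We use \emph{waiting jobs that the level has not yet inspected} as the added points. On average the completion takes just as many jobs as were served, so it wastes no capacity. The analysis of each level then reduces to a one-dimensional random walk for each queue.

\section{Problem setup}

There are $N$ queues, and a job in queue $i$ is said to have \emph{type} $i$. The family of schedules $\mathcal S\subseteq\{0,1\}^N$ is nonempty and down-closed. We identify a schedule with the set of queues it serves. In slot $t=0,1,\dots$, the policy chooses $\sigma(t)\in\mathcal S$, and
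\[
Q_i(t+1)=\bigl(Q_i(t)+A_i(t)-\sigma_i(t)\bigr)^+,\qquad Q_i(0)=0.
\]
The arrival counts $A_i(t)$ are independent, with mean $\lambda_i>0$. They are either all Poisson or all Bernoulli. A policy may use $\lambda$, the earlier arrivals, and private randomness. We study
\[
D^*(\lambda)=\inf_{\text{policies}}\ \max_i\ \sup_{t\ge0}\ \frac{\E Q_i(t)}{\lambda_i}.
\]
By Little's law, a bound on this ratio bounds the mean delay at every queue.

\paragraph{Sampling parameter.}
A vector in $\mathbb Z_+^N$ is \emph{$T$-servable} if it is a sum of $T$ schedules. A set of jobs is $T$-servable if its vector of type counts is. For a vector $q$, let $\Poi(q)$ be the law of independent Poisson coordinates with means $q_i$.

Let $\mu\in(0,\infty)^N$, let $T$ be a positive integer, and let $W>0$. We say that $(T,W)$ \emph{supports} $\mu$ if there are random vectors $Z\le X$ such that $X\sim\Poi(W\mu)$, $Z$ is $T$-servable, and $\E Z\ge T\mu$. This forces $W\ge T$. Define
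\[
\Theta(\mu)=\inf\{W^2/T:\ (T,W)\text{ supports }\mu\}\in[1,\infty].
\]

\paragraph{Spread parameter.}
Write $(x)_k=x(x-1)\cdots(x-k+1)$. A random vector $U\in\mathbb Z_+^N$ is \emph{$q$-spread} if
\[
\E\prod_i(U_i)_{k_i}\le\prod_iq_i^{k_i}\qquad\text{for all }k\in\mathbb Z_+^N.
\]
For a random schedule $\sigma$, this says that $\Pp(\sigma\supseteq S)\le\prod_{i\in S}q_i$ for every set $S$. Define
\[
\Gamma(\mu)=\inf\{G^2/T:\ \text{some $T$-servable $U$ with $\E U\ge T\mu$ is $G\mu$-spread}\}.
\]
A random vector that lies below a $\Poi(q)$ vector is $q$-spread. Hence $\Gamma(\mu)\le\Theta(\mu)$.

\paragraph{General notation.}
Vector inequalities are coordinatewise, $[N]=\{1,\dots,N\}$, and $C$ denotes an absolute constant. We use the Mecke equation~\cite[Chapter~4]{LP}: if $X$ is a Poisson process with finite non-atomic intensity $\Lambda$ and $g\ge0$ is measurable, then
\begin{equation}\label{eq:mecke}
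\E\sum_{\xi_1,\dots,\xi_m\in X\text{ distinct}}g\bigl(\xi_1,\dots,\xi_m,X\setminus\{\xi_1,\dots,\xi_m\}\bigr)=\E\int g(\xi_1,\dots,\xi_m,X)\,\Lambda^m(d\xi).
\end{equation}

\section{Main results and scheduling policy}

\begin{theorem}\label{thm:main}
Consider any network as above, any $\lambda\in(0,\infty)^N$, and any $\eps\in(0,1/2]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For Poisson or Bernoulli arrivals,
$\displaystyle D^*(\lambda)\le\frac C\eps\,\Theta\Bigl(\frac{\lambda}{1-\eps}\Bigr)$.
\item For Poisson arrivals,
$\displaystyle D^*(\lambda)\ge\frac\eps4\,\Theta\bigl((1-\eps)\lambda\bigr)-\eps$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:spread}
In the same setting, for Poisson or Bernoulli arrivals,
\[
D^*(\lambda)\le\frac{C\log^6(2/\eps)}\eps\,\Gamma\Bigl(\frac{\lambda}{1-\eps}\Bigr).
\]
\end{theorem}

The proofs are in Sections~\ref{sec:main} and~\ref{sec:spread}. Since $\Gamma\le\Theta$, Theorem~\ref{thm:main}(ii) also holds with $\Gamma$ in place of $\Theta$. The case $T=1$ already has many applications.

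\begin{corollary}\label{cor:examples}
Let $\mu\in(0,1]^N$ be the mean of a $G\mu$-spread random schedule, and let $\eps\in(0,1/2]$. For Poisson or Bernoulli arrivals,
\[
D^*\bigl((1-\eps)\mu\bigr)\le CG^2\log^6(2/\eps)/\eps.
\]
This applies in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The queues are indexed by $[n]^r$, a schedule is a set of tuples no two of which agree in any coordinate, and $\mu_i=n^{1-r}$. Here $G=e^{r-1}$.
\item The queues are the arcs of the complete digraph on $n\ge3$ nodes, the schedules are the subsets of Hamilton cycles, and $\mu_i=1/(n-1)$. Here $G=2e$.
\item The schedules are the independent sets of a matroid, and $\mu$ is any positive point of their convex hull. Here $G=1$.
\item The network is arbitrary, and $\mu$ is the mean of the hard-core law $\Pp(\sigma)\propto\prod_{i\in\sigma}f_i$ on $\mathcal S$. Here $G=\max_if_i/\mu_i$.
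\end{enumerate}
In particular, the $n\times n$ input-queued switch under uniform traffic at load $1-\eps$ has a policy with $\sup_t\sum_i\E Q_i(t)\le Cn\log^6(2/\eps)/\eps$.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{thm:spread} with $\Gamma(\mu)\le G^2$. For the examples, note that $n!/(n-k)!\ge(n!)^{k/n}\ge(n/e)^k$.

In (a), a uniform schedule of size $n$ contains $k$ given tuples with probability at most $((n-k)!/n!)^{r-1}\le(e/n)^{(r-1)k}$. The switch is the case $r=2$. In (b), a uniform Hamilton cycle contains $k\le n-1$ given arcs with probability at most $(n-1-k)!/(n-1)!\le(e/(n-1))^k$. For $k=n$ the probability is at most $(e/(n-1))^{n-1}\le(2e/(n-1))^n$. In (c), randomized swap rounding~\cite{CVZ} gives an independent set $\sigma$ with mean $\mu$ and $\Pp(\sigma\supseteq S)\le\prod_{i\in S}\mu_i$ for all $S$. In (d), the map $\sigma\mapsto\sigma\setminus S$ sends the schedules containing $S$ injectively into $\mathcal S$, so $\Pp(\sigma\supseteq S)\le\prod_{i\in S}f_i$.
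\end{proof}

\begin{corollary}\label{cor:iff}
Consider a sequence of networks with Poisson arrivals and positive vectors $\mu^{(n)}$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\rho\in(0,1)$, $\sup_nD^*(\rho\mu^{(n)})<\infty$.
\item For every $\rho\in(0,1)$ there is $G$ such that, for all $n$, the $n$th network has a $G\mu^{(n)}$-spread random schedule with mean at least $\rho\mu^{(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $\rho$, choose $\eps\le1/2$ with $\rho'=\rho/(1-\eps)<1$. By Theorem~\ref{thm:spread}, (b) at $\rho'$ implies (a) at $\rho$. Conversely, by Theorem~\ref{thm:main}(ii), (a) at $\rho'$ gives pairs $(T,W)$ supporting $\rho\mu^{(n)}$ with $W\le W^2/T$ bounded in $n$. Split the selection into $T$ schedules and pick one uniformly. It has mean at least $\rho\mu^{(n)}$ and lies below a $\Poi(W\rho\mu^{(n)})$ vector, which gives (b) at $\rho$.
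\end{proof}

The next result, proved in Appendix~\ref{app:tight}, shows that only the logarithmic factor in Corollary~\ref{cor:examples} can be improved in general.

\begin{proposition}\label{prop:tight}
For every $n\ge1$ there is a network with a $G\mu$-spread random schedule of mean $\mu$, where $G=\sqrt n$, such that for Poisson arrivals $D^*((1-\eps)\mu)\ge G^2/(256\eps)$ whenever $0<\eps\le1/12$.
\end{proposition}

\subsection{The recycling policy}\label{sec:policy}

We describe the policy for Poisson arrivals of rates $\lambda=(1-\eps)\mu$, where $(T,W)$ supports $\mu$. Set
\[
\delta=\eps/2,\qquad T'=(1-\delta)T,\qquad\gamma=\frac{T'}{W+T'}\ge\frac T{3W}.
\]

\paragraph{Selection from a batch.}
A \emph{batch} is a finite set $x$ of marked jobs $\xi=(i,a)\in[N]\times[0,W]$. A \emph{fresh batch} is a Poisson process with intensity $\Lambda(\{i\}\times da)=\mu_i\,da$. The job $(i,a)$ has weight $y_i-a$, where $y\in\mathbb R^N$ is a fixed vector given by Lemma~\ref{lem:weights} below. Let $Z(x)$ be the $T$-servable subset of $x$ of maximum weight. Marks have densities, so almost surely distinct subsets have distinct weights in every batch that we meet. In particular,
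\begin{equation}\label{eq:consistent}
\xi\notin Z(x\cup\{\xi\})\quad\Longrightarrow\quad Z(x\cup\{\xi\})=Z(x).
\end{equation}
Let $\theta_i(x)\in[0,W]$ be the Lebesgue measure of the set of $a$ for which $(i,a)\in Z(x\cup\{(i,a)\})$.

\paragraph{Completion amounts.}
Given a batch $X$, simulate the following Markov chain $(X_s)_{s\ge0}$ from $X_0=X$. In state $x$, each job outside $Z(x)$ is deleted at rate $1$, and a job $\xi$ is added at rate $\ind\{\xi\notin Z(x\cup\{\xi\})\}\Lambda(d\xi)$. The simulation takes no time slots and does not affect actual jobs. Define
\begin{equation}\label{eq:Delta}
\Delta_i=\int_0^\infty e^{-s}\,\theta_i(X_s)\,ds .
\end{equation}

\paragraph{Stores.}
Each level $k=0,1,2,\dots$ has a \emph{store} of jobs and a real \emph{balance} $b_{k,i}\ge0$ for each type. Initially the stores are empty and the balances are zero. To \emph{withdraw an amount $v$} of type $i$ from a store with balance $b$, proceed as follows. If $v<b$, take each stored job of type $i$ independently with probability $v/b$. If $v\ge b$, take all of them, together with $\Poi(\mu_i(v-b))$ newly created \emph{dummy} jobs. In both cases the balance becomes $(b-v)^+$. From then on, dummy jobs are handled like real ones.

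\paragraph{Service schedule.}
Time is divided into \emph{rounds} of $T$ slots, and each round is assigned to a level. At the start of every round except the first, the arrivals of the previous round enter store $0$, and each of its balances grows by $(1-\eps)T$. The assigned level $k$ then performs a \emph{run} with a scale $\eta_k\in(0,1]$.
\begin{enumerate}
\item For each type $i$, withdraw the amount $\eta_kW$ from store $k$, and create $\Poi((1-\eta_k)W\mu_i)$ \emph{filler} jobs. Give all these jobs independent uniform marks in $[0,W]$. Call the resulting batch $X$.
\item Split $Z(X)$ into $T$ schedules. Their real jobs are served during this round, and their other jobs are discarded.
\item Compute $\Delta$ from $X$. For each type $i$, withdraw the further amount $\eta_k\Delta_i$ from store $k$.
\item Discard all filler jobs. Move the rest of $X\setminus Z(X)$ and the jobs from step 3 to store $k+1$. Increase each balance of store $k+1$ by $\eta_kW$.
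\end{enumerate}
All transfers take place at the start of the round. Different levels use independent private randomness. The filler jobs let the rarely used levels work with small stores.

\paragraph{Choice of parameters.}
For $k\ge0$, define
\begin{gather*}
x_k=(1-\delta)(1-\gamma)^k+\frac\delta4\Bigl(1-\frac\gamma2\Bigr)^k,\\
\pi_k=\gamma\Bigl[(1-\delta)(1-\gamma)^k+\frac\delta4\Bigl(1-\frac\gamma4\Bigr)^k\Bigr],\qquad
\eta_k=\frac{\gamma x_k}{\pi_k}.
\end{gather*}
Then $0<\eta_k\le1$ and $\sum_k\pi_k=1$. Level $k$ receives a fraction $\pi_k$ of the rounds. By a theorem of Tijdeman~\cite{Tij}, for any probability vector $(\pi_k)$ on a countable set there is a sequence in which, for all $k$ and $\ell$, the number of occurrences of $k$ among the first $\ell$ terms is within $1$ of $\pi_k\ell$. We assign the rounds by such a sequence. Thus
\begin{equation}\label{eq:regular}
\text{in any $\ell$ consecutive rounds, level $k$ runs between $\pi_k\ell-2$ and $\pi_k\ell+2$ times.}
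\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first analyze a single run on a fresh batch. We then show that every run sees a fresh batch, and bound the contents of the stores.

\subsection{Analysis of one run}

In the next two lemmas, $X$ is a fresh batch. Let $Z_i$ and $L_i$ count the jobs of type $i$ in $Z(X)$ and in $X\setminus Z(X)$.

\begin{lemma}[Choice of weights]\label{lem:weights}
There is $y\in\mathbb R^N$ such that $T'\le\E\theta_i(X)=\E Z_i/\mu_i\le2T$ for all $i$.
\end{lemma}

\begin{lemma}[Poisson completion]\label{lem:completion}
The variables in~\eqref{eq:Delta} satisfy $0\le\Delta_i\le W$ and $\E\Delta_i=\E\theta_i(X)$. Given $(X_s)_{s\ge0}$, let $R_i$ be independent $\Poi(\mu_i\Delta_i)$ variables. Then $L+R\sim\Poi(W\mu)$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:support}. Together they give
\begin{equation}\label{eq:moments}
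\E\Delta_i\ge T',\qquad\operatorname{Var}(\Delta_i)\le W\,\E\Delta_i\le2WT.
\end{equation}

\subsection{Analysis of one level}

The \emph{record} of a run consists of $X$, the subset of $X$ formed by the filler jobs, the simulated chain, and the number of jobs of each type obtained in step 3. It does not say which jobs are dummies.

\begin{lemma}[Independent runs]\label{lem:iid}
For every level $k$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The records of its runs are independent and identically distributed, and each batch is fresh.
\item The count vectors that it sends to store $k+1$ are independent $\Poi(\eta_kW\mu)$ vectors.
\item After the transfers of any round, store $k$ holds $\mu_i\E b_{k,i}$ jobs of type $i$ in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. Deposits into store $k$ occur at deterministic times. Their count vectors are independent, and a deposit that raises the balances by $v$ has law $\Poi(v\mu)$. This holds by assumption for $k=0$, and by (ii) at the previous level for $k\ge1$. The deposits are also independent of the private randomness of level $k$.

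At any point, let $\mathcal G$ be the $\sigma$-field generated by everything recorded so far at level $k$. The balances $b_{k,i}$ are $\mathcal G$-measurable. We claim that, given $\mathcal G$, the type counts in store $k$ are independent $\Poi(\mu_ib_{k,i})$ variables. This is true initially, and deposits and private random choices preserve it. Now withdraw a $\mathcal G$-measurable amount $v$ of type $i$. By Poisson splitting, given $\mathcal G$, the number of jobs obtained, including new dummies, is $\Poi(\mu_iv)$. The number left is $\Poi(\mu_i(b_{k,i}-v)^+)$, and these two numbers are independent of each other and of the other types. The claim is therefore preserved, and (iii) follows.

It also follows that, given the earlier records, step 1 produces a fresh batch in which each job is filler independently with probability $1-\eta_k$. Given also this batch, its filler jobs, and the chain, step 3 produces independent $\Poi(\eta_k\mu_i\Delta_i)$ counts. The conditional law of the record is thus the same in every run, which proves (i).

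Neither $Z(X)$ nor the chain depends on which jobs are filler. So the vector sent to store $k+1$ has the law of an independent $\eta_k$-thinning of $L+R$, which is $\Poi(\eta_kW\mu)$ by Lemma~\ref{lem:completion}. This vector is a function of the record, so (ii) follows from (i).
\end{proof}

Different levels are dependent, since the output of a run is correlated with its $\Delta$. This causes no difficulty, because we only add expectations across levels.

\begin{lemma}[Balances]\label{lem:balance}
Set $\eta_{-1}=0$. After the transfers of any round,
\[
\E b_{k,i}\le2W\eta_{k-1}+8W\eta_k+\frac{16W}\delta\Bigl(1-\frac\gamma2\Bigr)^k.
\]
\end{lemma}

\begin{proof}
The long-run amount deposited into store $k$ per round is
\[
\alpha_0=(1-\eps)T\le(1-\delta)T',\qquad
\alpha_k=\pi_{k-1}\eta_{k-1}W=(1-\gamma)T'x_{k-1}\quad(k\ge1).
\]
By~\eqref{eq:moments}, the mean amount withdrawn per round is at least $\beta_k=\pi_k\eta_k(W+T')=T'x_k$. We have $\beta_0-\alpha_0\ge\delta T'/4$, and $\beta_k-\alpha_k=\frac18\delta\gamma T'(1-\gamma/2)^{k-1}$ for $k\ge1$. Hence
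\begin{equation}\label{eq:slack}
\beta_k-\alpha_k\ge\frac{\delta\gamma T'}8\Bigl(1-\frac\gamma2\Bigr)^k\qquad(k\ge0).
\end{equation}

The balance obeys a Lindley recursion. It therefore equals the maximum, over $\ell\ge0$, of the amount deposited minus the amount withdrawn in the last $\ell$ rounds. Suppose level $k$ runs $m$ times in those rounds. By~\eqref{eq:regular}, $\ell\le(m+2)/\pi_k$, and the deposits total at most $\alpha_k\ell+2W\eta_{k-1}$. Also $\alpha_k/\pi_k\le\beta_k/\pi_k\le2W\eta_k$. Numbering the runs backwards in time, we obtain
\[
b_{k,i}\le2W\eta_{k-1}+4W\eta_k+\max_{m\ge0}\sum_{j=1}^m\Bigl(\frac{\alpha_k}{\pi_k}-\eta_k\bigl(W+\Delta_i^{(j)}\bigr)\Bigr).
\]
By Lemma~\ref{lem:iid} and~\eqref{eq:moments}, the summands are independent and identically distributed, with mean at most $-(\beta_k-\alpha_k)/\pi_k$ and variance at most $2\eta_k^2WT$. Kingman's bound~\cite{Kin} states that a random walk whose steps have mean $-d<0$ and variance $V$ has expected supremum at most $V/(2d)$. Using~\eqref{eq:slack}, $\pi_k\eta_k=\gamma x_k$ and $T\le2T'$, the expected maximum is at most
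\[
\frac{\pi_k\eta_k^2WT}{\beta_k-\alpha_k}
\le\frac{16W}\delta\cdot\frac{\eta_kx_k}{(1-\gamma/2)^k}
\le\frac{16W}\delta\Bigl(1-\frac\gamma2\Bigr)^k+4W\eta_k.
\]
The last step uses $1-\gamma\le(1-\gamma/2)^2$ and $\eta_k\le1$.
\end{proof}

\subsection{Completing the proof}

\emph{Part (i).} Let $\mu=\lambda/(1-\eps)$, and let $(T,W)$ support $\mu$. Since $x_k\le(1-\gamma/2)^k\le(1-\gamma/4)^{2k}$, we have $\eta_k\le(4/\delta)(1-\gamma/4)^k$, and so $\sum_k\eta_k\le16/(\delta\gamma)$. Lemma~\ref{lem:balance} gives
\[
\sum_k\E b_{k,i}\le\frac{160W}{\delta\gamma}+\frac{32W}{\delta\gamma}\le\frac{1152\,W^2}{\eps T}.
\]
Every waiting job is in a store, was selected for the current round, or arrived during the current round. For type $i$, the last two groups have expected sizes at most $2T\mu_i$ and $T\mu_i$. By Lemma~\ref{lem:iid}(iii) and $T\le W^2/T$,
\begin{equation}\label{eq:final}
\sup_t\E Q_i(t)\le1155\,\mu_i\frac{W^2}{\eps T}.
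\end{equation}
As $\mu_i\le2\lambda_i$, taking the infimum over $(T,W)$ proves (i) for Poisson arrivals. Appendix~\ref{app:bernoulli} reduces Bernoulli arrivals to this case.

\emph{Part (ii).} Suppose a policy has $\E Q(t)\le D\lambda$ for all $t$, and let $T=\lfloor D/\eps\rfloor+1$. The arrivals in the first $T$ slots form a vector $X\sim\Poi(T\lambda)$. The departures $Z=X-Q(T)$ are $T$-servable, and $\E Z\ge(T-D)\lambda\ge T(1-\eps)\lambda$. Thus $(T,T/(1-\eps))$ supports $(1-\eps)\lambda$, and
\[
\Theta\bigl((1-\eps)\lambda\bigr)\le4T\le4(D/\eps+1).
\]
Rearranging proves (ii). \qed

\section{Proof of Theorem~\ref{thm:spread}}\label{sec:spread}

The threshold theorem for spread measures~\cite{FKNP} does not give what we need. It loses the logarithm of the schedule size, and it does not control how often each individual type is selected. The following lemma, proved in Section~\ref{sec:embedding}, deals with both points.

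\begin{lemma}[Selection with prescribed means]\label{lem:embed}
Let $\mathcal C\subset\mathbb Z_+^N$ be finite and down-closed, let $U\in\mathcal C$ be $q$-spread, and let $h\ge1$ be an integer. There are random vectors $Z\le X$ with $X\sim\Poi(4eh^3q)$, $Z\in\mathcal C$, and $\E Z\ge(1-2^{-h})^2\,\E U$.
\end{lemma}

Let $\mu=\lambda/(1-\eps)$, and let $U$ be $T$-servable and $G\mu$-spread with $\E U\ge T\mu$. Apply the lemma to the family of $T$-servable vectors with $h=\lceil\log_2(4/\eps)\rceil$, so that $(1-2^{-h})^2\ge1-\eps/2$. It shows that $(T,W)$ supports $\mu'=(1-\eps/2)\mu$, where $W=4eh^3G/(1-\eps/2)$. We have $\lambda=(1-\eps')\mu'$ for some $\eps'\in[\eps/2,\eps]$. Theorem~\ref{thm:main}(i) now gives $D^*(\lambda)\le Ch^6G^2/(\eps T)$. Taking the infimum over $(T,G)$ completes the proof. \qed

\section{Proofs of supporting lemmas}\label{sec:support}

\subsection{Proofs for one run}

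\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For every $y$, the identity $\E Z_i=\mu_i\E\theta_i(X)$ is~\eqref{eq:mecke} with $m=1$.

Let $\Psi(y)$ be the expected weight of $Z(X)$. For fixed $X$, the maximum weight is a piecewise linear function of $y$ with Lipschitz constant at most $|X|$. For fixed $y$, the maximizer is almost surely unique. By dominated convergence, $\Psi$ is differentiable and $\partial_i\Psi(y)=\E Z_i$.

Since $(T,W)$ supports $\mu$, some $T$-servable random subset of $X$ has mean counts at least $T\mu$. Remove from it the types with $y_i<0$. Comparing $Z(X)$ with the resulting set gives
\[
\Psi(y)\ge T\sum_iy_i^+\mu_i-W\,\E|X|.
\]
Hence $F(y)=\Psi(y)-T\langle y,\mu\rangle$ is bounded below. For $\tau>0$, let $y_\tau$ minimize $F(y)+\tau\|y\|^2$. Then $\tau\|y_\tau\|^2\le F(0)-\inf F$, so $\nabla F(y_\tau)=-2\tau y_\tau\to0$ as $\tau\to0$. Thus $\E Z_i\to T\mu_i$ for every $i$, and $y=y_\tau$ works for small $\tau$.
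\end{proof}

Lemma~\ref{lem:completion} is a form of the construction in~\cite{MB}. We give a direct proof.

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
The total birth rate is bounded, so the chain does not explode. By~\eqref{eq:consistent}, $Z(X_s)=Z(X)$ for all $s$. For any $g\ge0$, equation~\eqref{eq:mecke} gives
\[
\E\sum_{\xi\in X\setminus Z(X)}g(X\setminus\{\xi\},X)
=\E\int\ind\{\xi\notin Z(X\cup\{\xi\})\}\,g(X,X\cup\{\xi\})\,\Lambda(d\xi).
\]
This is detailed balance, so the chain started from a fresh batch is stationary and reversible. The statements about $\Delta_i$ follow.

Let $L_i(s)$ count the jobs of type $i$ in $X_s\setminus Z(X)$. It decreases at rate $L_i(s)$ and increases at rate $\mu_i(W-\theta_i(X_s))$. Fix $c\in[0,1)^N$ and $u>0$. For $0\le s\le u$, put $g_i(s)=1-c_ie^{-(u-s)}$ and
\[
M_s=\prod_ig_i(s)^{L_i(s)}\exp\Bigl(\mu_i\int_0^s\bigl(1-g_i(r)\bigr)\bigl(W-\theta_i(X_r)\bigr)\,dr\Bigr).
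\]
Since $g_i'=-(1-g_i)$, the drift of $M$ equals $M$ times
\[
\sum_i\Bigl[-L_i\frac{1-g_i}{g_i}+L_i\Bigl(\frac1{g_i}-1\Bigr)+\mu_i(W-\theta_i)(g_i-1)+\mu_i(1-g_i)(W-\theta_i)\Bigr]=0.
\]
The four terms come from $g_i'$, deletions, additions, and the exponential factor. Since $M$ is bounded, it is a martingale. The identity $\E M_u=\E M_0$ reads
\[
\E\prod_i(1-c_i)^{L_i(u)}\exp\Bigl(-\mu_ic_i\int_0^ue^{-(u-r)}\theta_i(X_r)\,dr\Bigr)
=e^{-W(1-e^{-u})\langle\mu,c\rangle}\;\E\prod_i(1-c_ie^{-u})^{L_i(0)}.
\]
On the left, reverse time on $[0,u]$. Then let $u\to\infty$. Bounded convergence gives
\[
\E\prod_i(1-c_i)^{L_i}e^{-\mu_ic_i\Delta_i}=e^{-W\langle\mu,c\rangle}.
\]
The left side is $\E\prod_i(1-c_i)^{L_i+R_i}$, and the right side is the generating function of $\Poi(W\mu)$ at the same point.
\end{proof}

\subsection{Proof for spread vectors}\label{sec:embedding}

The argument uses the minimal-fragment method, which grew out of~\cite{ALWZ,FKNP} and is due to Park and Pham~\cite{PP1}. Weighted forms appear in~\cite{PP2,BMM}. The closest result is Pham's sharp selector theorem~\cite{Pham}, which introduced towers of fragments and has a better dependence on $h$ at constant success probability. We adapt that idea to obtain a self-contained statement about means.

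\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Fix weights $w\in[0,\infty)^N$ and a number $\ell>0$. Let $\mathcal H=\{z\in\mathcal C:\langle w,z\rangle\ge\ell\}$ and $p=\Pp(U\in\mathcal H)$. Write each $z\in\mathcal H$ as a list of \emph{entries}, with $z_i$ entries of type $i$, in a fixed order of nonincreasing weight.

Give the jobs of $U$ independent uniform marks in $[0,1]$, so that $U$ is a subset of $[N]\times[0,1]$. In this proof, $\Lambda(\{i\}\times da)=q_i\,da$. Let $\kappa=4eh$, and let $\mathbf X=(X_1,\dots,X_h)$ be independent Poisson processes of intensity $\kappa\Lambda$, independent of $U$.

\emph{Witnesses.}
Let $\mathbf Y=(Y_1,\dots,Y_h)$ be disjoint finite sets of jobs, let $\mathbf m\in\mathbb Z_+^h$, and put $u_r=m_1+\dots+m_r$. Take $z\in\mathcal H$, and assign some of its entries to distinct jobs of the correct types in $\bigcup_rY_r$. An entry has \emph{rank} $r$ if its job is in $Y_r$, and rank $h+1$ if it is unassigned. We call this a \emph{witness} for $(\mathbf Y,\mathbf m)$ if, for every $r\in[h]$ and every position $j$ in the list,
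\begin{equation}\label{eq:witness}
\#\{\text{entries of rank greater than $r$ among the first $j$}\}\le(2^{-r}j-u_r)^+.
\end{equation}
A witness for $(\mathbf Y,\mathbf m)$ is also a witness for $(\mathbf Y,\mathbf 0)$.

Let $\mathcal E$ be the event that $(\mathbf X,\mathbf 0)$ has a witness. In such a witness, at most a fraction $2^{-h}$ of each prefix is unassigned. By summation by parts, the unassigned entries carry at most a fraction $2^{-h}$ of the weight. So on $\mathcal E$, the set $\bigcup_rX_r$ contains a member of $\mathcal C$ of weight at least $(1-2^{-h})\ell$.

\emph{Minimal patches.}
A tuple $\mathbf F=(F_1,\dots,F_h)$ of disjoint finite sets of jobs outside $\mathbf X$ is a \emph{patch} for $\mathbf X$ if $(\mathbf X\cup\mathbf F,\mathbf m)$ has a witness. Here the union is coordinatewise and $m_r=|F_r|$. A \emph{move} transfers one job from $F_r$ to $F_{r+1}$, or deletes it if $r=h$. It lowers $u_r$ by one and leaves the other partial sums unchanged. A patch is \emph{minimal} if no move turns it into a patch.

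If $U\in\mathcal H$, then $(U,\emptyset,\dots,\emptyset)$ is a patch, because every entry of $U$ can be given rank $1$. After finitely many moves we reach a minimal patch made of jobs of $U$. It is nonempty unless $\mathcal E$ occurs. By independence,
\begin{equation}\label{eq:patches}
p\,\Pp(\mathcal E^c)\le\E\,\#\{\text{nonempty minimal patches for $\mathbf X$ made of jobs of $U$}\}.
\end{equation}

\emph{Counting.}
Let $\mathbf F$ be a minimal patch for $\mathbf X$ with sizes $\mathbf m$, and take \emph{any} witness for $(\mathbf X\cup\mathbf F,\mathbf m)$. We claim that it assigns every job of $F_r$ to a position less than $2^ru_r$. Otherwise, move such a job and keep the same assignment. If the job is not used, \eqref{eq:witness} clearly persists. If it is used at a position $j_0\ge2^ru_r$, then only the inequalities with index $r$ change. Their left sides grow by one for $j\ge j_0$, and so do their right sides. For $j<j_0$ the left sides are unchanged and the right sides do not decrease. In both cases the move gives a patch, contrary to minimality.

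At most $2u_r$ entries in positions less than $2^ru_r$ have rank $r$. This is immediate for $r=1$, and follows from~\eqref{eq:witness} with index $r-1$ for $r\ge2$. Now fix $\mathbf Y$ and $\mathbf m$, and put $m=u_h$. By choosing a single witness for $(\mathbf Y,\mathbf m)$, we see that at most $\prod_r\binom{2m}{m_r}$ tuples $\mathbf F\subseteq\mathbf Y$ of sizes $\mathbf m$ are minimal patches for $\mathbf Y\setminus\mathbf F$. There are none unless $(\mathbf Y,\mathbf 0)$ has a witness.

Let $I(\mathbf F,\mathbf X)$ indicate that $\mathbf F$ is a minimal patch for $\mathbf X$. With all sums and integrals taken over tuples of sizes $\mathbf m$,
\begin{align*}
\E\sum_{\mathbf F\text{ in }U}I(\mathbf F,\mathbf X)
&\le\frac1{\prod_rm_r!}\,\E\int I(\mathbf F,\mathbf X)\,\Lambda^m(d\mathbf F)\\
&=\kappa^{-m}\,\E\sum_{\mathbf F\subseteq\mathbf X}I(\mathbf F,\mathbf X\setminus\mathbf F)
\le\kappa^{-m}\,\Pp(\mathcal E)\prod_r\binom{2m}{m_r}.
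\end{align*}
The first step uses that $U$ is $q$-spread and independent of $\mathbf X$. Indeed, the expected number of ordered tuples of distinct jobs of $U$ with a given sequence of types, $k_i$ of which equal $i$, is $\E\prod_i(U_i)_{k_i}$. The second step is~\eqref{eq:mecke} applied to each $X_r$.

The sum of $\prod_r\binom{2m}{m_r}$ over all $\mathbf m$ with total $m$ is $\binom{2hm}m\le(2eh)^m$. So~\eqref{eq:patches} gives
\[
p\,\Pp(\mathcal E^c)\le\Pp(\mathcal E)\sum_{m\ge1}2^{-m}=\Pp(\mathcal E),\qquad\text{that is,}\qquad\Pp(\mathcal E^c)\le\frac1{1+p}.
\]

\emph{Conclusion.}
The union of $h$ independent copies of $\bigcup_rX_r$ has count vector $X\sim\Poi(4eh^3q)$. Let $V_w=\max\{\langle w,z\rangle:z\in\mathcal C,\ z\le X\}$. Then
\[
\Pp\bigl(V_w\ge(1-2^{-h})\ell\bigr)\ge1-(1+p)^{-h}\ge(1-2^{-h})\,\Pp\bigl(\langle w,U\rangle\ge\ell\bigr),
\]
where the second inequality uses concavity in $p\in[0,1]$. Integrating over $\ell$ gives $\E V_w\ge(1-2^{-h})^2\langle w,\E U\rangle$ for every $w\ge0$.

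The possible means of selections $Z\le X$ with $Z\in\mathcal C$ form the set $\sum_x\Pp(X=x)\operatorname{conv}\{z\in\mathcal C:z\le x\}$. This is a polytope, because only finitely many distinct convex hulls occur, and its support function at $w$ is $\E V_w$. If it did not meet $(1-2^{-h})^2\E U+[0,\infty)^N$, a separating hyperplane would give a vector $w\ge0$ that violates the inequality just proved.
\end{proof}

\appendix

\section{Bernoulli arrivals}\label{app:bernoulli}

We place a buffer in front of each queue and release jobs from it by Poisson tokens. Fix a type and drop the index $i$. In each slot, given the arrival count $A$, generate $P_1\sim\Poi(\lambda)$ in such a way that $P_1=0$ whenever $A=0$. This is possible because $1-e^{-\lambda}\le\lambda$. Also generate an independent $P_2\sim\Poi(\eps\lambda/2)$. Release $P_1+P_2$ jobs, using dummy jobs if the buffer runs out.

The released jobs form independent Poisson streams of rates $(1+\eps/2)\lambda=(1-\eps')\mu$, where $\eps'\in[\eps/2,\eps]$. Run the recycling policy on these streams. Then~\eqref{eq:final}, with $\eps'$ in place of $\eps$, bounds the expected number of released jobs that are still waiting.

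The buffer satisfies $B(0)=0$ and $B(t+1)=(V-P_2)^+$, where $V=(B(t)+A-P_1)^+$. Since $AP_1=P_1$, the difference $A-P_1$ has mean zero and second moment $\lambda^2$. Hence
\[
\E V\ge\E B(t),\qquad\E V^2\le\E B(t)^2+\lambda^2.
\]
Since $V$ is a nonnegative integer, $B(t+1)^2\le V^2-V\ind\{P_2\ge1\}$. It follows that
\[
\E B(t+1)^2\le\E B(t)^2+\lambda^2-\Pp(P_2\ge1)\,\E B(t).
\]
A Lindley recursion started from zero, with independent and identically distributed increments, is stochastically increasing in $t$. So $\E B(t+1)^2\ge\E B(t)^2$, and $\E B(t)\le\lambda^2/\Pp(P_2\ge1)\le4\lambda/\eps$. The buffer thus adds at most $4/\eps$ to the delay bound. Since $\Theta\ge1$, this proves Theorem~\ref{thm:main}(i) for Bernoulli arrivals.

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Take $2n$ queues arranged in $n$ pairs, and let the schedules be the subsets of a single pair. A uniformly chosen pair has mean $\mu_i=1/n$. It is $\sqrt n\,\mu$-spread, since it equals a given pair with probability $1/n=(\sqrt n/n)^2$.

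Consider any policy at rates $(1-\eps)\mu$, and let $t=\lceil n/(64\eps^2)\rceil$. Let $Y_j$ and $Y_j'$ count the arrivals to the two queues of pair $j$ before slot $t$. They are independent Poisson variables with mean $m=(1-\eps)t/n\ge t/(2n)\ge1$. Their difference has second moment $2m$ and fourth moment $2m+12m^2\le14m^2$. By H\"older's inequality,
\[
\E|Y_j-Y_j'|\ge\frac{(2m)^{3/2}}{(14m^2)^{1/2}}\ge\sqrt{m/2}.
\]
If $S_j$ slots before $t$ serve pair $j$, then this pair holds at least $\max\{Y_j,Y_j'\}-S_j$ jobs at time $t$. Since $\sum_jS_j\le t$,
\[
\sum_i\E Q_i(t)\ge nm+\frac n2\sqrt{\frac m2}-t\ge\frac{\sqrt{nt}}4-\eps t\ge\frac n{64\eps}-\eps\ge\frac n{128\eps}.
\]
The total arrival rate is at most $2$, so some queue has $\E Q_i(t)/\lambda_i\ge n/(256\eps)$. \qed

\end{document}
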